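\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bU}{\mathbf U}
\newcommand{\bm}{\boldsymbol}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Equalizing Transfers and the Limits of Dependence Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
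When the dependence among individual losses is completely unknown, equalizing their distributions by mixing enlarges the set of possible laws of the total loss. We study how much can be known about dependence if this is to remain true. Information is a closed, convex, permutation-invariant set of copulas. It is called $k$-stable if the enlargement holds, for all marginals, whenever at most $k$ individuals mix their distributions. The index $k=1$ refers to two individuals with stochastically ordered losses. We prove that $k$-stable information must allow independent groups of $k$ comonotonic losses, and cannot restrict the copula of any $k-1$ losses. We characterize stability for pairwise copula bounds, variance bounds and H\"older-type bounds. For replicated populations with finite variances, we then determine the least ambiguity that $k$-stable information can leave. In the limit, the normalized total ranges over exactly the scale mixtures of centered normal laws with variance between zero and $k$ times the average individual variance. Information that is consistent across population sizes and stable under all doubly stochastic mixtures is no information at all.
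\end{abstract}

\section{Introduction}

Two towns share a budget for flood protection. Spending all of it on one town saves that town and loses the other. Splitting it gives each town a survival probability of $1/2$. If the planner knows nothing about the dependence between the two floods, the equal split can produce the sure loss of one town, and many other laws besides. It is the more ambiguous plan. If she knows that the floods are independent, each plan has a single law for the number of towns lost, and neither set of laws contains the other. If she knows only that the floods are not positively correlated, the inclusion returns. Whether equity increases ambiguity thus depends on what the planner knows.

The two ends of this range are understood. \cite{K80} showed that equalizing independent fatality risks makes the number of deaths more dispersed, and \cite{BRT18} examined how correlation changes this conclusion. At the other end, \cite{CLLW22} proved that mixing the marginals by a doubly stochastic matrix enlarges the set of laws of a symmetric aggregate when all couplings are allowed. \cite{BLMW26} built on this to establish a general conflict between equity and ambiguity avoidance. They closed by asking which restrictions on dependence preserve the inclusion of aggregation sets under equalizing transfers.

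Such restrictions are a standard part of robust risk aggregation. They include dependence orderings \citep{BPR15}, bounds on the copula \citep{LP17} and variance constraints \citep{BRV17}. Recently, \cite{DNV26} showed that some seemingly tight restrictions leave worst-case tail risk unchanged at high confidence levels. That literature fixes the marginals and bounds the risk. Here the marginals move, and one body of information has to serve for all of them.

This paper takes up the question for information about dependence alone, that is, for a set of copulas. We assume that the set is closed, convex and permutation invariant. In Section~\ref{sec:model} we call it $k$-stable if inclusion holds, whatever the marginals, for every transfer among at most $k$ individuals. The index $k=1$ is reserved for bilateral transfers between stochastically ordered losses. These notions match the model of \cite{BLMW26}. Their Theorem~1 remains valid if and only if the information is $2$-stable. It remains valid for resources that reduce losses if and only if the information is $1$-stable (Proposition~\ref{prop:equiv}).

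Section~\ref{sec:main} contains three main results.
\begin{itemize}
\item \textbf{Stability forces dependence (Theorem~\ref{th:forced}).} Every $k$-stable set allows independent groups of $k$ comonotonic losses, and it leaves the copula of any $k-1$ losses free. This is unexpected, because a single transfer makes losses offset one another. The proof alternates transfers with rounding so that a whole group performs one common random walk.
\item \textbf{Exact criteria (Theorem~\ref{th:class}).} Pairwise copula bounds are $1$-stable exactly when the lower bound is vacuous and the upper bound is stochastically increasing. They are $2$-stable only when both are vacuous. A bound $p\ge1$ on variance inflation is $k$-stable exactly when $p\ge k$, and the same holds for a H\"older-type bound.
\item \textbf{The least possible ambiguity (Theorem~\ref{th:limit}).} Replicate a population whose losses have finite average variance $\bar v$. Under any $k$-stable information, the normalized aggregation set asymptotically contains every mixture of the laws $\mathrm N(0,v)$ with $0\le v\le k\bar v$. Under suitable $k$-stable information, it contains nothing else.
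\end{itemize}
Section~\ref{sec:keeney} derives exact bounds for finite populations and the resulting tradeoff in the Keeney model. Section~\ref{sec:full} shows that, for information consistent across population sizes, the theorem of \cite{CLLW22} requires complete ignorance.

The necessity results are the core of the paper. The matching constructions rely on familiar ideas. We relabel losses by a random permutation, as in \cite{CLLW22}. The H\"older-type bounds have the form of those in \cite{F92} and \cite{CLL06}, and the preservation of negative dependence by random exchanges is a theme of \cite{BBL09}. Our auxiliary limit theorem is in the spirit of \cite{H51} and \cite{L09}.

\section{General model}\label{sec:model}

\subsection{Dependence information}

Fix $n\ge2$ and write $[n]=\{1,\dots,n\}$. We identify laws with their cdfs, and ``increasing'' is meant in the weak sense. A \emph{profile} $\bF=(F_1,\dots,F_n)$ lists the distributions of the individual losses. An $n$-copula is a law on $(0,1)^n$ with uniform marginals. Copulas are $1$-Lipschitz in each argument, and they form a compact set under uniform convergence.

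\begin{definition}[Information]
An \emph{information set} is a nonempty, closed and convex set $\C$ of $n$-copulas that is invariant under permutations of the coordinates. A random vector with profile $\bF$ is \emph{admissible} if its cdf is $C(F_1,\dots,F_n)$ for some $C\in\C$.
\end{definition}

We will use three properties of admissibility.
\begin{enumerate}[({A}1)]
\item Constant vectors are admissible. Admissibility is preserved by applying an increasing map to any coordinate, and by permuting the coordinates.
\item A finite mixture of admissible laws with the same profile is admissible.
\item A weak limit of admissible laws is admissible.
\end{enumerate}
The first two are immediate. For the third, pass to a subsequence along which the copulas converge.

For a symmetric Borel function $H:\R^n\to\R$, the \emph{aggregation set} is
\[
\D^{\C}_H(\bF)=\{\text{law of }H(\bX):\ \bX\text{ is admissible with profile }\bF\}.
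\]
We write $\D^\C_{\rm sum}$ when $H$ is the sum. Following \cite{BLMW26}, we write $\D\precsim\D'$ if each law in $\D$ is stochastically dominated by some law in $\D'$.

\subsection{Equalizing transfers}

\begin{definition}[Stability]
For $2\le k\le n$, a \emph{$k$-transfer} replaces $\bF$ by $\bG=\Lambda\bF$, where $\Lambda$ is doubly stochastic and $\Lambda_{ii}=1$ outside a set $I$ of at most $k$ \emph{participants}. A \emph{$1$-transfer} is a $2$-transfer whose two participants have stochastically ordered distributions. An information set $\C$ is \emph{$k$-stable} if
\begin{equation}\label{eq:stable}
\D^\C_{\rm sum}(\bF)\subseteq\D^\C_{\rm sum}(\bG)\qquad\text{for every $k$-transfer $\bF\to\bG$.}
\end{equation}
\end{definition}

The requirement becomes stronger as $k$ grows. The set of all copulas is $n$-stable, by the theorem of \cite{CLLW22}.

In the resource model of \cite{BLMW26}, an individual who receives an amount $\theta$ from an interval $\Theta$ has loss distribution $F_\theta$. Write $\bF_{\bm\theta}=(F_{\theta_1},\dots,F_{\theta_n})$. An allocation $\bm\theta$ is more equitable than $\bm\gamma$ if it is majorized by $\bm\gamma$, written $\bm\theta\le_m\bm\gamma$. In that case $\bm\theta$ is obtained from $\bm\gamma$ by finitely many doubly stochastic maps, each acting on two coordinates \citep[Lemma 2.B.1]{MOA11}. Applied to mixing weights, this fact has a useful consequence.
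\begin{enumerate}
\item[(A4)] If the marginals of a group are all mixtures of the same two stochastically ordered laws, then finitely many $1$-transfers replace each of them by the group average.
\end{enumerate}

For $I\subseteq[n]$, let $s_I:\R^n\to\R^n$ sort the coordinates in $I$ and leave the others in place.

\begin{proposition}\label{prop:equiv}
For an information set $\C$ and $k\in[n]$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\C$ is $k$-stable;
\item $\D_H^\C(\bF)\subseteq\D_H^\C(\bG)$ for every $k$-transfer $\bF\to\bG$ and every symmetric $H$;
\item for every $k$-transfer $\bF\to\bG$ with participants $I$ and every admissible $\bX$ with profile $\bF$, there is an admissible $\bY$ with profile $\bG$ such that $s_I(\bY)$ and $s_I(\bX)$ have the same law.
\end{enumerate}
It suffices to check these conditions on finitely supported profiles. For $k=2$ (respectively, $k=1$), they are also equivalent to:
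\begin{enumerate}
\item[(iv)] whenever $\theta\mapsto F_\theta$ is pointwise convex (respectively, increasing and convex) and $H$ is increasing and symmetric, $\bm\theta\le_m\bm\gamma$ implies $\D^\C_H(\bF_{\bm\gamma})\precsim\D^\C_H(\bF_{\bm\theta})$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{sec:app}. We call a vector $\bY$ as in (iii) a \emph{relabeling} of $\bX$. Stability guarantees that some relabeling is admissible, but it does not say which. In particular, the permutation may depend on the losses.

\begin{remark}
Suppose that an arbitrary nonempty set of copulas satisfies \eqref{eq:stable}. Then the smallest information set containing it is $k$-stable. Indeed, the family of $k$-transfers is permutation invariant, and for a finitely supported profile the law of the sum is a continuous affine function of the copula. Our necessary conditions therefore apply to the closed convex symmetric hull of any such set.
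\end{remark}

\section{Main results}\label{sec:main}

\subsection{Dependence that cannot be excluded}

The mechanism is easiest to see with two individuals. Let the first have an even loss and the second an odd loss. A transfer exchanges the two losses with probability $1/2$. Now round the first individual's loss up to an even number, and the second's up to an odd number. If there was an exchange, both losses rise by one, and otherwise neither moves. By (A1), the result is admissible. Repeating the procedure makes the common displacement dominate everything else.

\begin{theorem}\label{th:forced}
Let $\C$ be a $k$-stable information set, where $k\in[n]$.
\begin{enumerate}[(i)]
\item Given disjoint groups $I_1,\dots,I_m\subseteq[n]$ of size $k$, there is a copula in $\C$ under which the coordinates within each group are equal and the groups are independent. In particular, $\C$ contains the independence copula.
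\item If $k\ge2$, then for any $k-1$ individuals, every $(k-1)$-copula is the margin on those individuals of some member of $\C$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (i) for $k\ge2$.} Number the members of each group by $j=0,\dots,k-1$, with indices read modulo $k$. Call a finitely supported admissible vector $\bX$ \emph{aligned} if each group $g$ satisfies two conditions almost surely:
\begin{itemize}
\item $X_j\in L_j:=s+j+k\Z$ for all $j$, where $s$ is a constant that may depend on $g$;
\item the values of the group are $Z_g,Z_g+1,\dots,Z_g+k-1$ in some order, for a random variable $Z_g$.
\end{itemize}
We start from the aligned constant vector with $X_j=j$ in each group and zeros elsewhere.

We first describe one step on a group $g$. Apply the $k$-transfer $G_j=(F_j+F_{j-1})/2$, and choose an admissible relabeling $\bY$. The law of $(Z_1,\dots,Z_m)$ is unchanged, and so is the joint law of the coordinates outside the group. We have $Y_j\in L_j\cup L_{j-1}$, and each $L_j$ contains exactly one value of the group. Hence $Y_j\in L_{j-1}$ forces $Y_{j-1}\in L_{j-2}$, and so on around the cycle. There are thus only two cases:
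\[
\eta=-1:\ Y_j\in L_j\text{ for all }j;\qquad\qquad \eta=1:\ Y_j\in L_{j-1}\text{ for all }j.
\]
Each case has probability $1/2$. The conditional law of $Y_j$ is $F_j$ in the first case and $F_{j-1}$ in the second.

For $c\in\{1,1-k\}$, add $c\eta/2$ to every coordinate of the group. If $c=1$, this amounts to rounding $Y_j$ up to $L_j$ and subtracting $1/2$. If $c=1-k$, it amounts to rounding $Y_j$ up to $L_{j-1}$ and subtracting $(k-1)/2$. Both maps are increasing, so the new vector is admissible and aligned. The average of the group's marginals has been convolved with the uniform law on $\{-c/2,c/2\}$.

The sign $\eta$ may depend on the other groups in an unknown way. To remove the effect of this dependence, we draw $c$ at random after $\bY$ has been chosen, with $\p(c=1-k)=1/k$. Then $\E[c]=0$ and $\E[c^2]=k-1$. Perform $T$ steps on each group, with independent draws. Each of the finitely many histories $\mathbf c$ of draws leads to an admissible law $P_{\mathbf c}$.

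Put $b=\sqrt{T(k-1)/4}$ and fix $\mathbf u\in\R^m$. Let $\varphi$ be the characteristic function of $(Z_1,\dots,Z_m)/b$ at $\mathbf u$, averaged over the histories so far. For either value of $\eta$, averaging over the new draw gives
\[
\E_c\big[e^{\mathrm iu_gc\eta/(2b)}\big]=1-\frac{u_g^2}{2T}+O(T^{-3/2}).
\]
So a step on group $g$ replaces $\varphi$ by $(1-u_g^2/(2T))\varphi+O(T^{-3/2})$. After all $mT$ steps, $\varphi=e^{-|\mathbf u|^2/2}+o(1)$. Every coordinate in group $g$ is within $k$ of $Z_g$. Therefore, on the grouped coordinates and after division by $b$, the average of the laws $P_{\mathbf c}$ converges to a law $Q$. Under $Q$, the groups are independent, and each consists of $k$ copies of a standard normal variable.

We cannot invoke (A2) directly, because the profile of $P_{\mathbf c}$ depends on $\mathbf c$. However, the average marginal of a group under $P_{\mathbf c}$ is the law of $R+\frac12\sum_{t=1}^Tc_t\varepsilon_t$. Here $c_1,\dots,c_T$ are the draws for that group, $R$ is uniform on $\{0,\dots,k-1\}$, and the $\varepsilon_t$ are independent fair signs. We have $T^{-1}\sum_tc_t^2\to k-1$ in probability, and the coordinates of a group differ by less than $k$. By the Berry--Esseen theorem, the uniform distance between each grouped marginal, scaled by $b$, and the standard normal cdf $\Psi$ tends to zero in probability over $\mathbf c$.

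Let $C_{\mathbf c}\in\C$ be a copula of $P_{\mathbf c}$, and let $C_T\in\C$ be the average of these copulas. By the Lipschitz property, the law with copula $C_T$ and marginals $\Psi$ converges to $Q$ on the grouped coordinates. Any limit point of $(C_T)$ is the required copula.

\medskip
\emph{Part (i) for $k=1$.} Let $\bX$ be admissible and exchangeable, with finite support in $\Z^n$, and fix $r\in\Z$. Apply to $X_1$ the map $x\mapsto x+\ind_{\{x=r\}}$, which is increasing on $\Z$. The profile becomes $(F',F,\dots,F)$ with $F'\le F$. By (A4) and Proposition~\ref{prop:equiv}(iii), some admissible vector with equal marginals has the same law of order statistics. By (A1) and (A2), we may take this vector to be exchangeable.

An exchangeable law is determined by the law of its order statistics. So the following operation on $\bX$ preserves admissibility and exchangeability: draw $J$ uniformly from $[n]$, and add one to $X_J$ if $X_J=r$. Perform it for every $r$ in the range of the coordinates, in decreasing order, and then repeat the sweep. Starting from zero, we obtain admissible vectors $\bX(t)$ with
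\[
X_i(t+1)=X_i(t)+\ind_{\{J_{t,X_i(t)}=i\}},
\]
where the $J_{t,r}$ are independent and uniform on $[n]$. Given the past, each increment is Bernoulli with mean $1/n$. The $n$ increments are conditionally independent if $\bX(t)$ has no ties.

Ties are rare. For $i\ne j$, the difference $\Delta_t=X_i(t)-X_j(t)$ is an integer-valued martingale with steps in $\{-1,0,1\}$, and it leaves zero with probability $2/n$. Hence
\[
\frac2n\sum_{t<T}\p(\Delta_t=0)=\E|\Delta_T|\le\sqrt T.
\]
Now put $b=\sqrt{T(n-1)}/n$, and let $\varphi_t$ be the characteristic function of $((X_i(t)-t/n)/b)_{i\in[n]}$ at a fixed $\mathbf u\in\R^n$. Taylor expansion gives
\[
\varphi_{t+1}=\Big(1-\frac{|\mathbf u|^2}{2T}\Big)\varphi_t+O\big(T^{-3/2}+T^{-1}\p(\bX(t)\text{ has a tie})\big).
\]
The errors sum to $O(T^{-1/2})$, so $\varphi_T\to e^{-|\mathbf u|^2/2}$. By (A3), the independence copula belongs to $\C$. Since $k$-stability implies $1$-stability, this also proves the last assertion of (i) for every $k$.

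\medskip
\emph{Part (ii).} Put $d=k-1$. Call a finitely supported law on $\R^d$ \emph{simple} if any two of its atoms differ in every coordinate. Every $d$-copula is a weak limit of simple laws, for instance of empirical laws. By (A1) and (A3), it suffices to show that each simple law is the law of $(X_1,\dots,X_d)$ for an admissible $\bX$; the other coordinates may be set to zero. We use induction on the number of atoms. The case of one atom is (A1).

Write the target as $(1-\lambda)P+\lambda\delta_{\mathbf a}$, where $P$ has one atom fewer and is realized by $\bX$. Let $K_i$ be the support of $X_i$, so that $a_i\notin K_i$. After increasing affine changes of the coordinates, we may assume that there are open intervals $O_1\supseteq\dots\supseteq O_d$ with
\[
a_i\in O_i,\qquad O_i\cap K_i=\varnothing,\qquad K_{i+1}\subseteq O_i\ \text{ for } i<d.
\]
Set $X_k=a_d$ and $K_k=\{a_d\}$. The sets $K_1,\dots,K_k$ are disjoint.

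Apply the $k$-transfer $G_i=(1-\lambda)F_i+\lambda F_{i+1}$, with indices modulo $k$, and take an admissible relabeling $\bY$. Each $K_i$ contains exactly one of $Y_1,\dots,Y_k$. As in part (i), either $Y_i\in K_i$ for all $i\le k$, or $Y_i\in K_{i+1}$ for all $i\le k$.

The first event has probability $1-\lambda$. On it, $(Y_1,\dots,Y_d)$ is an atom of $P$, and $Y_1$ has conditional law $F_1$. An atom of $P$ is determined by its first coordinate, so the conditional law of $(Y_1,\dots,Y_d)$ is $P$. On the second event, $Y_i\in O_i$ for all $i\le d$. Apply to $Y_i$ the increasing map that sends $O_i$ to $a_i$ and fixes all other points. The first $d$ coordinates then have law $(1-\lambda)P+\lambda\delta_{\mathbf a}$.
\end{proof}

\subsection{Which restrictions are stable}

We consider three families of restrictions. Let $C^-(u,v)=(u+v-1)_+$ and $C^+(u,v)=\min\{u,v\}$ be the smallest and the largest bivariate copula. For symmetric bivariate copulas $A\le B$, the \emph{band} $\mathcal B(A,B)$ consists of the $n$-copulas whose bivariate margins all satisfy $A\le C_{ij}\le B$.

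The other two families state that diversification works, without naming a dependence structure. For $p\ge1$, let $\mathcal V_p$ be the set of copulas such that a vector $\bU$ with that law satisfies
\[
\Var\Big(\sum_{i=1}^nf_i(U_i)\Big)\le p\sum_{i=1}^n\Var(f_i(U_i))\qquad\text{for all bounded increasing }f_i.
\]
Let $\mathcal H_p$ be the set of copulas such that
\[
\E\Big[\prod_{i=1}^nf_i(U_i)\Big]\le\prod_{i=1}^n\|f_i(U_i)\|_p\qquad\text{for all bounded increasing }f_i\ge0.
\]
By truncation, the first inequality extends to square-integrable increasing $f_i$, and the second to all increasing $f_i\ge0$. The left sides are continuous and affine in the copula, and independence satisfies both inequalities. So $\mathcal V_p$ and $\mathcal H_p$ are information sets, as is every nonempty band.

\begin{theorem}\label{th:class}
Let $k\in[n]$ and $p\ge1$, and let $\mathcal B(A,B)$ be nonempty.
\begin{enumerate}[(i)]
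\item Each of $\mathcal V_p$ and $\mathcal H_p$ is $k$-stable if and only if $p\ge k$.
\item $\mathcal B(A,B)$ is $1$-stable if and only if $A=C^-$ and $B$ is concave in each argument.
\item For $k\ge2$, $\mathcal B(A,B)$ is $k$-stable if and only if $A=C^-$ and $B=C^+$.
\end{enumerate}
\end{theorem}

\begin{proof}
One construction serves for the sufficiency statements. Fix a $k$-transfer $\bG=\Lambda\bF$ with finite supports and participants $I$. By Birkhoff's theorem, there is a random permutation $\pi$ with $\p(\pi(i)=j)=\Lambda_{ij}$. It fixes every point outside $I$. Let $\bU$ have law $C$, let $V_1,\dots,V_n$ be uniform on $(0,1)$, and let $\bU,\pi,V_1,\dots,V_n$ be independent. Define
\begin{equation}\label{eq:canon}
X_i=F_i^{-1}(U_i),\qquad Y_i=X_{\pi(i)},\qquad U_i'=(1-V_i)\,G_i(Y_i-)+V_i\,G_i(Y_i).
\end{equation}
The last formula is the distributional transform \citep{R09}. The law $C'$ of $\bU'$ is a copula of $\bY$. By Proposition~\ref{prop:equiv}, an information set is $k$-stable if every such map $C\mapsto C'$ sends it into itself.

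For a $1$-transfer, $\pi$ either exchanges the two participants or does nothing. An exchange makes the conditional law of one participant's loss stochastically larger and the other's smaller. We refer to this as \emph{opposite ordering}.

\medskip
(i) For necessity, take $k$ equal coordinates, using Theorem~\ref{th:forced}(i). Let $f_i=\ind_{(1/2,1)}$ on these coordinates and $f_i=1$ on the others. The two inequalities become $k^2\le pk$ and $2^{-1}\le2^{-k/p}$. Each gives $p\ge k$.

Conversely, let $p\ge k$, and put $g_i(y)=\E[f_i(U_i')\mid Y_i=y]$. These functions are increasing, and the $U_i'$ are conditionally independent given $\bY$.

Suppose that $C\in\mathcal V_p$, and put $m_i=\E[g_i(Y_i)\mid\pi]$. Conditioning on $\bY$ and then on $\pi$ gives
\[
\Var\Big(\sum_if_i(U_i')\Big)\le\sum_i\E\Var(f_i(U_i')\mid Y_i)+p\sum_i\E\Var(g_i(Y_i)\mid\pi)+\Var\Big(\sum_{i\in I}m_i\Big).
\]
The last term is at most $k\sum_i\Var(m_i)$. This follows from the Cauchy--Schwarz inequality if $k\ge2$, and from opposite ordering if $k=1$. By the law of total variance, the right side is at most $p\sum_i\Var(f_i(U_i'))$.

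Suppose that $C\in\mathcal H_p$, and put $w_i=\E[g_i(Y_i)^p\mid\pi]^{1/p}$, which is constant for $i\notin I$. Then
\[
\E\prod_if_i(U_i')=\E\prod_ig_i(Y_i)\le\E\prod_iw_i\le\prod_i\|w_i\|_p\le\prod_i\|f_i(U_i')\|_p.
\]
The middle inequality follows from H\"older's inequality and $|I|\le p$ if $k\ge2$, and from opposite ordering if $k=1$. The last one is Jensen's inequality.

\medskip
(ii) Let $B$ be concave in each argument, and let $C\in\mathcal B(C^-,B)$. For $i\ne j$,
\[
\p(Y_i\le x,\,Y_j\le y)\le\E\big[B\big(F_{\pi(i)}(x),F_{\pi(j)}(y)\big)\big].
\]
The two random arguments are oppositely ordered, or one of them is constant. Since $B$ is supermodular, the expectation does not decrease if they are made independent. Jensen's inequality in each argument then bounds it by $B(G_i(x),G_j(y))$. Thus $C'_{ij}\le B$ on the grid formed by the ranges of $G_i$ and $G_j$. Between grid points $C'_{ij}$ is bilinear, so concavity gives $C'_{ij}\le B$ everywhere.

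Conversely, let the band be $1$-stable. A transfer between the constant losses $0$ and $1$ gives an admissible $\bY$ with $Y_1+Y_2=1$, $\p(Y_1=0)=u$ and $\p(Y_2=0)=1-u$. Hence $A(u,1-u)=0$ for every $u$. A pair with law $A$ then has sum at least one almost surely. The sum has mean one, so $A=C^-$.

By Theorem~\ref{th:forced}(i), $B(u,v)\ge uv$. The band therefore contains the copula under which $(U_1,U_2)$ has law $B$ and the other coordinates are independent of this pair and of each other. Let $F_1\le F_2$ and $G=(F_1+F_2)/2$. The function $\ind_{\{x_1\le x,\,x_2\le y\}}+\ind_{\{x_2\le x,\,x_1\le y\}}$ is symmetric in $(x_1,x_2)$. So Proposition~\ref{prop:equiv}(iii) gives
\begin{equation}\label{eq:band}
B(F_1(x),F_2(y))+B(F_2(x),F_1(y))\le2B(G(x),G(y)).
\end{equation}
Fix $v\in(0,1)$ and write $\beta=B(\cdot,v)$. Taking $F_1(y)=F_2(y)=v$, with $x<y$ or $x>y$, shows that $\beta$ is concave on $[0,v]$ and on $[v,1]$.

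It remains to rule out a convex kink at $v$. Taking $x=y$ in \eqref{eq:band} gives $B(v-h,v+h)\le B(v,v)$ for small $h>0$. By the rectangle formula and the symmetry of $B$,
\[
\beta(v+h)+\beta(v-h)-2\beta(v)\le r_h(v):=\p(v-h<U_1\le v<U_2\le v+h).
\]
Moreover,
\[
\int_0^1\frac{r_h(v)}h\,\mathrm dv\le\p(0<U_2-U_1<2h)\longrightarrow0\qquad(h\downarrow0).
\]
By Fatou's lemma, $\liminf_{h\downarrow0}r_h(v)/h=0$ for almost every $v$. For such $v$ we get $\beta'(v+)\le\beta'(v-)$, so $B(\cdot,v)$ is concave on $[0,1]$. Continuity extends this to all $v$, and symmetry covers the other argument.

\medskip
(iii) Part (ii) gives $A=C^-$, and Theorem~\ref{th:forced}(i) gives $B=C^+$. Conversely, $\mathcal B(C^-,C^+)$ is the set of all copulas.
\end{proof}

Concavity in each argument is the classical property of being stochastically increasing. It holds for independence and for Gaussian copulas with nonnegative correlation. If resources reduce losses, the planner can therefore cap pairwise dependence by such a copula and retain the conflict between equity and ambiguity avoidance. For general convex resource models, no nontrivial cap is possible.

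\subsection{The least aggregate ambiguity}

Fix distributions $F_1,\dots,F_m$ with finite variances, and put $\bar v=\frac1m\sum_j\Var(F_j)$. For $n$ a multiple of $m$, consider the profile in which each $F_j$ occurs $n/m$ times. For an information set $\C$ of $n$-copulas, define
\[
\mathcal E_n(\C)=\Big\{\text{law of }\frac1{\sqrt n}\sum_{i=1}^n(X_i-\E X_i):\ \bX\text{ is admissible with this profile}\Big\}.
\]
Let $\mathcal G(v)$ be the set of laws of $\sqrt V Z$, where $Z$ is standard normal and $V$ is independent of $Z$ with values in $[0,v]$. We measure distances by the $1$-Wasserstein metric $d_W$. In this metric, $\mathcal G(v)$ is compact and convex.

\begin{theorem}\label{th:limit}
Fix $k\ge1$, and let $n\to\infty$ through multiples of $m$.
\begin{enumerate}[(i)]
\item For any sequence of $k$-stable information sets $\C_n$,
\[
\sup_{\mu\in\mathcal G(k\bar v)}d_W\big(\mu,\mathcal E_n(\C_n)\big)\longrightarrow0.
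\]
\item There are $k$-stable information sets $\C^*_{n,k}$, which do not depend on $F_1,\dots,F_m$, such that $\mathcal E_n(\C^*_{n,k})$ converges to $\mathcal G(k\bar v)$ in the Hausdorff distance induced by $d_W$.
\end{enumerate}
\end{theorem}

To construct $\C^*_{n,k}$, we use \emph{circuits of width $\kappa$}. A circuit starts from the zero vector in $\R^n$ and applies a fixed finite sequence of gates, driven by independent random inputs $\omega_1,\omega_2,\dots$. Gate $t$ does one of two things. It replaces one prescribed coordinate $x_i$ by a Borel function of $(x_i,\omega_t)$, or it permutes a prescribed set of at most $\kappa$ coordinates according to $\omega_t$. The number of gates is unrestricted. Write $\tau_K(x)=\max\{-K,\min\{x,K\}\}$. The next lemma is proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:clt}
Fix $\kappa$ and $K$. Let $S_n=\sum_{i=1}^n\tau_K(X_{n,i})$, where $\bX_n$ is the output of a circuit of width $\kappa$. If $\Var(S_n)/n\to v$ along a sequence $n\to\infty$, then $(S_n-\E S_n)/\sqrt n$ converges in law to $\mathrm N(0,v)$ along it.
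\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
We will use the fact that weak convergence with bounded second moments implies convergence in $d_W$.

(i) The sets $\mathcal E_n(\C_n)$ are convex, and finite mixtures of normal laws are dense in the compact set $\mathcal G(k\bar v)$. It therefore suffices to approximate $\mathrm N(0,ak\bar v)$ for each fixed $a\in[0,1]$.

Among the individuals of each type $j$, form $\lfloor an/(mk)\rfloor$ groups of size $k$. Take the copula provided by Theorem~\ref{th:forced}(i) for all these groups. Give each grouped individual the distribution of its type. The centered total of the grouped individuals, divided by $\sqrt n$, is a sum of independent terms with total variance
\[
\frac1n\sum_{j=1}^m\Big\lfloor\frac{an}{mk}\Big\rfloor k^2\Var(F_j)\longrightarrow ak\bar v.
\]
It converges to $\mathrm N(0,ak\bar v)$ by the classical central limit theorem.

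Each type has the same number $\ell$ of individuals left over. We treat them by stratification, as in Latin hypercube sampling. Put $q=F_j^{-1}$, and give the $i$th of them the law of $q(W)$, where $W$ is uniform on $((i-1)/\ell,i/\ell)$. For $\ell\ge2$, the standard deviations of these laws add up to at most
\[
q(1-1/\ell)-q(1/\ell)+\Big(\ell\int_0^{1/\ell}q^2\Big)^{1/2}+\Big(\ell\int_{1-1/\ell}^1q^2\Big)^{1/2}.
\]
This is $o(\sqrt\ell)$ as $\ell\to\infty$, because $q$ is monotone and square integrable. Whatever the dependence, the centered total of the leftover individuals thus has $L^2$ norm $o(\sqrt n)$.

The average of the first $i$ strata is stochastically smaller than stratum $i+1$. By (A4) and induction on $i$, finitely many $1$-transfers replace all $\ell$ strata by their average, which is $F_j$. By stability, the law of the normalized total that we have constructed belongs to $\mathcal E_n(\C_n)$.

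\medskip
(ii) Let $\mathcal S_n$ be the set of copulas in $\mathcal V_k$ that are output laws of circuits of width $\max\{k,2\}$. This set is permutation invariant and contains the independence copula. Let $\C^*_{n,k}$ be its closed convex hull.

The construction \eqref{eq:canon} appends gates to a circuit, and it preserves $\mathcal V_k$ by the proof of Theorem~\ref{th:class}(i). So it maps $\mathcal S_n$ into itself. The map $C\mapsto C'$ is continuous and affine, so it also maps $\C^*_{n,k}$ into itself. Hence $\C^*_{n,k}$ is $k$-stable.

In view of (i), it remains to show that all members of $\mathcal E_n(\C^*_{n,k})$ are uniformly close to $\mathcal G(k\bar v)$. The distance from the law of the normalized total to $\mathcal G(k\bar v)$ is a continuous convex function of the copula. It is thus enough to consider an arbitrary sequence of copulas from the sets $\mathcal S_n$.

Split each loss as $\tau_K(X_i)+(X_i-\tau_K(X_i))$. Both terms are increasing functions of $X_i$. By the definition of $\mathcal V_k$, the sum of the second terms has variance at most $kn\varepsilon_K$, where $\varepsilon_K\to0$ as $K\to\infty$ and $\varepsilon_K$ does not depend on $n$. The sum of the first terms has variance at most $kn\bar v$, because $\tau_K$ is $1$-Lipschitz. By Lemma~\ref{lem:clt}, every subsequence has a further subsequence along which this sum, centered and divided by $\sqrt n$, converges to $\mathrm N(0,v)$ for some $v\le k\bar v$. The upper limit of the distance to $\mathcal G(k\bar v)$ is therefore at most $\sqrt{k\varepsilon_K}$. Let $K\to\infty$.
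\end{proof}

\section{Preferences and the Keeney model}\label{sec:keeney}

For a maxmin planner with quadratic or exponential loss, the factor $k$ is exact already in finite populations.

\begin{corollary}\label{cor:finite}
Suppose that each distribution in $\bF$ occurs a multiple of $k$ times. Let $S=\sum_iX_i$ and $t>0$. Then, whenever the right sides are finite,
\[
\min_{\C}\max_{\bX}\Var(S)=k\sum_{i=1}^n\Var(F_i),\qquad
\min_{\C}\max_{\bX}\E[e^{tS}]=\prod_{i=1}^n\Big(\int e^{ktx}\,\mathrm dF_i(x)\Big)^{1/k}.
\]
Here $\C$ ranges over $k$-stable information sets, and $\bX$ over admissible vectors with profile $\bF$.
\end{corollary}

\begin{proof}
Partition the population into groups of $k$ individuals with equal marginals. By Theorem~\ref{th:forced}(i), every $k$-stable set allows the values on the right. By Theorem~\ref{th:class}(i), the sets $\mathcal V_k$ and $\mathcal H_k$ are $k$-stable, and they allow no larger variance and no larger exponential moment, respectively.
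\end{proof}

In the model of \cite{K80}, an individual with resource $\theta_j\in[0,1]$ has a Bernoulli loss with mean $1-\theta_j$. Replicate an allocation $\bm\theta\in[0,1]^m$ with average resource $\rho$. Then
\[
\bar v(\bm\theta)=\rho(1-\rho)-\frac1m\sum_{j=1}^m(\theta_j-\rho)^2.
\]
For a fixed budget, the limiting sets $\mathcal G(k\bar v(\bm\theta))$ are totally ordered by inclusion. They grow strictly as the Euclidean distance of $\bm\theta$ from equality falls. \cite{BLMW26} used this distance as a penalty for inequity in their numerical study. Here it is derived from the model.

The tradeoff becomes explicit under the $\alpha$-maxmin preferences of \cite{GMM04},
\[
\Phi_\alpha(\D)=\alpha\inf_{F\in\D}\int u\,\mathrm dF+(1-\alpha)\sup_{F\in\D}\int u\,\mathrm dF,\qquad\alpha\in[0,1].
\]

\begin{corollary}
In the replicated Keeney model, let $u$ be a concave Lipschitz utility of the normalized total loss. Every sequence of $k$-stable information sets satisfies
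\[
\limsup_{n\to\infty}\Phi_\alpha(\mathcal E_n(\C_n))\le\alpha\,\E\Big[u\Big(\sqrt{k\bar v(\bm\theta)}\,Z\Big)\Big]+(1-\alpha)u(0).
\]
For $\C_n=\C^*_{n,k}$, the limit exists and equals the right side.
\end{corollary}

\begin{proof}
By Jensen's inequality, no centered law has expected utility above $u(0)$, and $v\mapsto\E[u(\sqrt vZ)]$ is decreasing. Expected utility is Lipschitz in $d_W$. Both claims now follow from Theorem~\ref{th:limit}.
\end{proof}

\section{Further discussion on unrestricted mixtures}\label{sec:full}

The theorem of \cite{CLLW22} allows every doubly stochastic matrix, which corresponds to $k=n$. Almost no information is compatible with it. Call a family $(\C_n)_{n\ge2}$ of information sets \emph{consistent} if every $n$-dimensional margin of a member of $\C_{n+1}$ belongs to $\C_n$.

\begin{corollary}\label{cor:full}
\begin{enumerate}[(i)]
\item An $n$-stable information set $\C$ contains the comonotonic copula. For a profile $\bF$ with finite means, the Hausdorff $d_W$-distance between $\D^\C_{\rm sum}(\bF)$ and the unrestricted aggregation set is at most $2\min_i\E|X_i-\E X_i|$, where $X_i$ has law $F_i$.
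\item In a consistent family, every $\C_n$ is $n$-stable if and only if every $\C_n$ is the set of all $n$-copulas.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The first claim is Theorem~\ref{th:forced}(i). Take any $\bX$ with profile $\bF$, and any $i$. By Theorem~\ref{th:forced}(ii), some admissible $\bY$ with profile $\bF$ has the same joint law as $\bX$ outside coordinate $i$. Couple the two vectors so that they agree there. Their sums then differ in $L^1$ by $\E|X_i-Y_i|\le2\E|X_i-\E X_i|$.

(ii) If $\C_{n+1}$ is $(n+1)$-stable, then Theorem~\ref{th:forced}(ii) makes every $n$-copula a margin of one of its members. Consistency places that copula in $\C_n$. The converse is the theorem of \cite{CLLW22}.
\end{proof}

\section{Conclusion}

The principle that equity increases aggregate ambiguity, when required for all marginals, limits what a planner can know about dependence. Under bilateral transfers she may know that diversification works, but she must allow twice the variance of independence. If resources reduce losses, the factor is one, and Keeney's independent model can never be excluded. Transfers among $k$ individuals raise the factor to $k$.

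We have not listed all stable information sets. In particular, we do not know whether $k-1$ can be replaced by $k$ in Theorem~\ref{th:forced}(ii). Our lower bounds also do not cover restrictions that vary with the allocation, or that preserve inclusion only within a single family of marginals.

\appendix
\section{Additional proofs}\label{sec:app}

\begin{proof}[Proof of Proposition~\ref{prop:equiv}]
The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) are clear.

\emph{Reduction of (iii) to finite supports.} Choose increasing maps $q_r$ with finite range such that $q_r(x)\to x$ for all $x$. Applying $q_r$ to every coordinate preserves admissibility and stochastic order, and it commutes with mixing. If (iii) holds for finite supports, we obtain admissible relabelings $\bY^r$ of $(q_r(X_i))_{i\in[n]}$ whose profiles converge to $\bG$. Their laws are tight. Any limit point is the required $\bY$, by (A3) and the continuity of $s_I$.

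\emph{(i)$\Rightarrow$(iii).} Let the supports be finite. Recode the losses by strictly increasing maps, using one common map for the participants and a separate map for each other individual. Choose the maps so that their ranges are disjoint sets of positive integer powers of $n+1$. The digits of the total in base $n+1$ then count the occurrences of each value. So, for vectors with either profile, the total determines $s_I$. Apply (i) and undo the recoding. This uses (i) only for finite supports.

\emph{(ii)$\Rightarrow$(iv).} We follow the proof of Theorem~1 of \cite{BLMW26}. By transitivity of $\precsim$, we may assume that $\bm\theta=\Lambda\bm\gamma$, with $\Lambda$ acting on two coordinates. Then $\bG=\Lambda\bF_{\bm\gamma}$ is a $2$-transfer, and it is a $1$-transfer if the family is increasing. Thus $\D_H^\C(\bF_{\bm\gamma})\subseteq\D_H^\C(\bG)$. Convexity gives $F_{\theta_i}\le G_i$, and hence $F_{\theta_i}^{-1}\ge G_i^{-1}$. Using the same copula for both profiles shows that $\D_H^\C(\bG)\precsim\D_H^\C(\bF_{\bm\theta})$.

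\emph{(iv)$\Rightarrow$(iii).} Let the supports be finite and $I=\{1,2\}$, with $F_1\le F_2$ if $k=1$. Let $K_2$ be the union of the supports of $F_1$ and $F_2$, and let $K_l$ be the support of $F_l$ for $l\ge3$. Recode as above, in such a way that $K_l$ lies entirely below $K_{l-1}$ for each $l\ge3$. We will place a small perturbation of $\bF$ on a convex family.

Fix $z>\max K_2$ and $\varepsilon\in(0,1)$. Put $\varepsilon_1=\varepsilon/2$ and $\varepsilon_l=\varepsilon/l$ for $l\ge2$. Define
\[
F_l^\varepsilon=(1-\varepsilon_l)F_l+\varepsilon_l\ind_{[z,\infty)},\qquad\Delta_l=F^\varepsilon_l-F^\varepsilon_{l-1}.
\]
For $l\ge3$, the function $\Delta_l$ is strictly positive on $[\min K_l,z)$. Indeed, on $[\min K_l,\min K_{l-1})$ we have $F_l^\varepsilon>0=F_{l-1}^\varepsilon$, and on $[\min K_{l-1},z)$ we have $F_l^\varepsilon=1-\varepsilon_l>1-\varepsilon_{l-1}\ge F_{l-1}^\varepsilon$. Outside $[\min K_l,z)$, both $\Delta_l$ and $\Delta_{l-1}$ vanish. All these functions take finitely many values. We can therefore choose $\gamma_1<\dots<\gamma_n$ successively so that
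\[
\frac{\Delta_l}{\gamma_l-\gamma_{l-1}}\ge\frac{\Delta_{l-1}}{\gamma_{l-1}-\gamma_{l-2}}\qquad(3\le l\le n).
\]
The piecewise affine family that takes the value $F_l^\varepsilon$ at $\gamma_l$ is convex. It is also increasing if $k=1$. The allocation $\bm\theta=\Lambda\bm\gamma$ has profile $\Lambda\bF^\varepsilon$, because the family is affine on $[\gamma_1,\gamma_2]$.

Let $C\in\C$ be a copula of $\bX$, and let $\bX^\varepsilon$ have copula $C$ and profile $\bF^\varepsilon$. By (iv), some admissible $\bY^\varepsilon$ with profile $\Lambda\bF^\varepsilon$ has a total that stochastically dominates the total of $\bX^\varepsilon$. The two totals have the same finite mean, so they have the same law. Let $\varepsilon\to0$ along a suitable sequence. By (A3), we obtain an admissible $\bY$ with profile $\bG$ whose total has the law of the total of $\bX$. The recoding now gives (iii), as before.
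\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
We use two standard results.
\begin{itemize}
\item A martingale $M$ with differences $d_t$ satisfies $\E[(\sum_td_t^2)^2]\le c_0\E[(M_T-M_0)^4]$ for a universal constant $c_0$ \citep{B66}.
\item Suppose that the entries of a martingale difference array are bounded by constants tending to zero, and that the row sums of their squares converge in probability to $v>0$. Then the row sums converge in law to $\mathrm N(0,v)$ \citep[Theorem 2.3]{M74}.
\end{itemize}
The case $v=0$ of the lemma is trivial.

Fix a circuit with $T$ gates, and let $\mathcal F_t=\sigma(\omega_1,\dots,\omega_t)$. Follow each entry of the vector as a particle. The state $\zeta_a(t)$ of particle $a\in[n]$ consists of its position in the vector and its value. Then $\zeta_a(t)=\Gamma_t(\zeta_a(t-1),\omega_t)$ for a deterministic map $\Gamma_t$. Let $A_t$ be the set of particles that enter gate $t$. This set is $\mathcal F_{t-1}$-measurable and has at most $\kappa$ elements. The states of the other particles do not change at time $t$.

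Let $d_a(t)$ be the differences of the Doob martingale of the truncated final value of particle $a$. This martingale at time $t$ is a function of $\zeta_a(t)$, so $d_a(t)=0$ unless $a\in A_t$. Put $D_t=\sum_ad_a(t)$ and $R=\sum_tD_t^2$. Then
\[
S_n-\E S_n=\sum_tD_t,\qquad|D_t|\le2\kappa K,\qquad\E R=\Var(S_n).
\]
By McLeish's theorem, it suffices to prove that $\Var(R)=o(n^2)$, uniformly over circuits.

Define
\[
R_{ab}=\sum_td_a(t)d_b(t),\qquad R_a=\sum_bR_{ab},\qquad Q_a=R_{aa},\qquad Q^*=\max_aQ_a,
\]
so that $R=\sum_{a,b}R_{ab}$. For a deterministic function $\psi_t$,
\[
\E[R_{ab}\mid\mathcal F_t]=\sum_{s\le t}d_a(s)d_b(s)+\psi_t(\zeta_a(t),\zeta_b(t)).
\]
This does not depend on $\omega_t$ when $a,b\notin A_t$. Hence the differences $e_{ab}(t)$ of this martingale vanish unless $a\in A_t$ or $b\in A_t$. Since $e_{ab}=e_{ba}$,
\[
\sum_{a,b}e_{ab}(t)=2\sum_{a\in A_t}\sum_be_{ab}(t)-\sum_{a,b\in A_t}e_{ab}(t).
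\]
Square this identity, apply the Cauchy--Schwarz inequality, take expectations and sum over $t$. Orthogonality of martingale differences gives
\[
\Var(R)\le8\kappa\sum_a\E[R_a^2]+2\kappa^2\sum_{a,b}\E[R_{ab}^2].
\]
We have $R_a=\sum_td_a(t)D_t$ and $R\le\kappa\sum_aQ_a$. Two more applications of the Cauchy--Schwarz inequality yield
\begin{align*}
\sum_aR_a^2&\le Q^*\sum_a\sum_t\ind_{\{a\in A_t\}}D_t^2\le\kappa^2Q^*\sum_aQ_a,\\
\sum_{a,b}R_{ab}^2&\le Q^*\sum_{a,b}\sum_t\ind_{\{a\in A_t\}}d_b(t)^2\le\kappa\,Q^*\sum_aQ_a.
\end{align*}
Burkholder's inequality gives $\E[Q_a^2]\le c_1:=c_0(2K)^4$. Hence $\|Q^*\|_2\le\sqrt{nc_1}$ and $\|\sum_aQ_a\|_2\le n\sqrt{c_1}$. We conclude that
\[
\Var(R)\le10\kappa^3\,\E\Big[Q^*\sum_aQ_a\Big]\le10\kappa^3c_1\,n^{3/2}=o(n^2).\qedhere
\]
\end{proof}

\end{document}
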